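# Convergence of Fixed Point Iterations near Singular Sets of Fixed Points

Claude

*Autonomous unpublished manuscript*

**Summary.** The Perron-Ostrowski theorem, and Meyn's extension of it to manifolds of fixed points, require the iteration function $G$ to contract towards its fixed points. We replace contraction by the divergence of an integral along arcs. If $G$ is continuous and definable in an o-minimal structure containing the exponential function, and the integral diverges along all definable arcs ending at nearby fixed points, then the iteration converges locally. The fixed point set may be singular, and $G$ need not be differentiable. A set-valued version contains the convergence statement of Meyn's theorem.

In particular, the Kaczmarz-Newton method converges locally at every solution of a locally Lipschitz definable system, in any order that uses each equation infinitely often. No condition on the Jacobian is needed. No rate of convergence is asserted.

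*Subject Classifications:* AMS 65H10, 03C64, 47J26.

## 1. Introduction

Consider the process

$$x^{k+1}=G(x^k), \tag{1.1}$$

where $G$ is continuous on an open set $D\subset R^n$. Let $E$ be the set of fixed points and $u^0\in E$. Meyn [17, Th. 2.2] proved local convergence when $E$ is a manifold, $G$ is continuously differentiable there, and $G'(u^0)$ has norm less than one on a subspace containing the directions normal to $E$. The norm can be replaced by the spectral radius of the normal part of $G'$; see Aulbach [4] and, for a recent version, Zheng and Chen [22, Th. 3.1]. These results do not reach a crossing or a cusp of $E$, or a point where the normal contraction degenerates.

Two theories go further. Luke, Thao and Tam [16] treat almost averaged mappings under an error bound strong enough to outweigh their expansiveness. The inequalities of Łojasiewicz and Kurdyka [14] cover degenerate problems, provided some function decreases at every step as in a gradient method (Absil et al. [1], Attouch et al. [3]). Noll and Rondepierre [19] obtained related results for alternating projections between two subanalytic sets, one of them Hölder regular. For nonlinear Kaczmarz methods, the usual assumptions are constant rank [17], a tangential cone condition (Gower et al. [11]), or convexity of the components (Gao and Chen [10]).

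Our criterion assumes neither an error bound nor a decreasing function. Let $x(t)$ be an arc of non-fixed points tending to a fixed point as $t\downarrow0$, and put $y(t)=G(x(t))$. We require

$$\int_0\frac{(\dot x+\dot y,\;x-y)}{\|x-y\|^2}\,dt=+\infty . \tag{1.2}$$

Thus the step from $x$ to $y$ must point backwards along the arc of midpoints, by a non-integrable amount. Only definable arcs are tested. They do not oscillate, which often makes (1.2) a short calculation, whereas the iterates themselves may spiral and have infinite total length.

Section 2 contains the basic estimate, and Sect. 3 the convergence theorems. Sections 4 and 5 apply them to the methods studied in [17]. Section 6 shows the limits of the hypotheses and of the conclusion.

Several ideas are borrowed. The Helly-type argument on a tree in Lemma 2.2 adapts a technique from the theory of Lipschitz selections (Shvartsman [20]). The passage to sets of lower dimension in Lemma 2.5 is in the spirit of the deformation theorem of Federer and Fleming [9], and of the stratum-by-stratum analysis of subgradient sequences by Lai and Song [15]. Kirchheim, Kopecká and Müller [13] compared displacement with the sum of squared steps for projections onto subspaces.

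We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $A^*$ for the adjoint, and $N(x,r)$ for an open ball. *Definable* refers to a fixed o-minimal structure on the real field that contains $\exp$. One such structure contains all analytic functions restricted to compact boxes [7], and every o-minimal structure on the real field can be enlarged to contain $\exp$ [21]. We use definable choice, $C^p$ cell decomposition (also with parameters), and the inequality $\dim(\overline Y\setminus Y)<\dim Y$; see [6, 8].

An *arc* is a definable mapping of $t$, considered for small $t>0$. Real arcs are eventually $C^1$ and monotone, and they form an ordered field. By definable choice, a definable assertion that fails for arbitrarily small values of a parameter fails along an arc.

Let $J$ be the class of real arcs $f$ with $|f|\le\dot\chi$ for some arc $\chi\to0$. It contains the derivative of every bounded arc and is closed under addition and multiplication by bounded arcs. If $f\in J$ and $g$ is an arc with $\int_0g=+\infty$, then $g>0$ and $f=o(g)$. In formulas, $J$ also denotes an unspecified member of the class, or a vector of such.

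## 2. An Estimate for Chains of Steps

Let $\Gamma$ be a definable set of pairs $\sigma=(x,y)$ of distinct points of $R^n$. We call them *steps* and write $|\sigma|=\|x-y\|$. A *chain* is a finite or infinite sequence in which each consecutive pair is a step or consists of equal points. We say that $\Gamma$ satisfies *condition* (A) *at* $u$ if (1.2) holds for every arc $(x,y)$ in $\Gamma$ with $x,y\to u$.

Throughout this section (A) is assumed at $u=0$, and $0<r\le1/2$. Our aim is Lemma 2.6. We shall represent a chain of any length by a bounded number of weighted steps, so that it can be examined along arcs.

A *field* on a finite set $X\subset N(0,r)$ is a mapping $\xi:X\to R^n$. Put

$$a_\xi(x,y)=(\xi(x)+\xi(y),\,x-y).$$

A *homothety* of slope $\lambda\in R$ is a mapping $T(z)=c+\lambda z$. It satisfies

$$a_T(x,y)=2(c,x-y)+\lambda(\|x\|^2-\|y\|^2). \tag{2.1}$$

Let $[\xi]$ be the least number such that on every $Y\subset X$ some homothety $T$ satisfies $\|\xi-T\|\le[\xi]\operatorname{diam}Y$. Restriction does not increase $[\xi]$.

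Put $\Lambda(\delta,\delta')=(1+|\log(\delta/\delta')|)^2$, and note that

$$\delta\,\Lambda(\delta,\delta')\le2\delta'\qquad(0<\delta\le\delta'). \tag{2.2}$$

Call $\xi$ *normalized* if there is a real function $\psi$, defined at $1$ and at the nonzero distances in $X$, such that $\psi(1)=0$ and

$$\|\xi(x)\|\le1,\qquad \|\xi(x)-\xi(y)-\psi(\|x-y\|)(x-y)\|\le\|x-y\|,\qquad |\psi(\delta)-\psi(\delta')|\le\Lambda(\delta,\delta').$$

The normalized fields form a compact convex set containing $0$. They satisfy $[\xi]\le3$: use (2.2) and $T(z)=\xi(x)+\psi(\operatorname{diam}Y)(z-x)$ with $x\in Y$.

The *shape functions* $b$ of $X$ are the coordinates of its points, the coordinates of the unit vectors $(x-y)/\|x-y\|$, and the numbers $\Lambda(\delta,\delta')^{-1/2}$ for $\delta,\delta'$ as above. All are bounded by one. Suppose $X$ moves along an arc, with velocity field $\dot X$. Differentiating the shape functions and taking $\psi(\delta)=\dot\delta/(\beta\delta)$ shows that

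$$\dot X/\beta\ \text{ is normalized whenever }\ \beta>0,\ \ \beta\ge\textstyle\sum_b|\dot b|. \tag{2.3}$$

In particular, $\beta$ can be taken in $J$.

Let $M=2^{2^{n+2}}$. The *weight* of a step $\sigma$ with both ends in $N(0,r)$ is

$$\mu_r(\sigma)=\inf_X\ \max_\xi\ a_\xi(\sigma).$$

Here $X\subset N(0,r)$ has at most $2M$ points, including the ends of $\sigma$. The maximum is over the normalized fields on $X$ with $a_\xi\ge0$ on all steps within $X$. The weight is nonnegative and definable in $(r,\sigma)$.

**Lemma 2.1.** *Let $r\to0$ be an arc and $\sigma=(x,y)$ an arc of steps in $N(0,r)$. Then $|\sigma|^2=o(\mu_r(\sigma))$, and there is $\beta\in J$ with*

$$0<(\dot x+\dot y,x-y)\le\beta\mu_r(\sigma).$$

*Proof.* Choose an arc $X$ for which the maximum above is at most $\mu_r(\sigma)+|\sigma|^2$. By (A), $a_{\dot X}$ is positive on all steps within $X$. Hence (2.3) gives $a_{\dot X}(\sigma)\le\beta(\mu_r(\sigma)+|\sigma|^2)$ with $0<\beta\in J$. Condition (A) also gives $\beta|\sigma|^2=o(a_{\dot X}(\sigma))$. Both assertions follow, with $2\beta$ in place of $\beta$. □

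The next lemma realizes the weights simultaneously on any fixed number of points.

**Lemma 2.2.** *Let $r\to0$ be an arc and $X$ a finite set of arcs in $N(0,r)$. There is a field $\xi$ on $X$ with $\xi=O(1)$, $[\xi]=O(1)$ and $a_\xi(\sigma)\ge\mu_r(\sigma)/2$ for every step $\sigma$ within $X$.*

*Proof.* We work over the ordered field of real arcs, and may assume that $X$ has at least two points. Let $P$ be the set of ordered pairs of distinct points of $X$. For $A\subset P$, let $\hat A$ be the set of points occurring in $A$, and $\delta_A=\operatorname{diam}\hat A$.

If $A$ has at least two elements, call $p,p'\in A$ equivalent when $p=p'$ or $\delta_{\{p,p'\}}=o(\delta_A)$. There are at least two equivalence classes. Split $A$ into one class and the rest. Starting from $P$, this produces a binary tree whose leaves are the pairs. By construction,

$$\delta_A=O(\delta_B)\quad\text{if $A$ is the smallest node containing }B\subset P. \tag{2.4}$$

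A *section* assigns to each node $A$ a homothety $T_A$, of slope $\lambda_A$, such that $T_P=O(1)$ on $X$ and

$$T_A-T_{A'}=O(\delta_{A'})\ \text{ on }\hat A,\qquad\lambda_A-\lambda_{A'}=O(\Lambda(\delta_A,\delta_{A'})) \tag{2.5}$$

whenever $A$ is a child of $A'$. By summation, (2.5) then holds for all nodes $A\subset A'$. Differences and convex combinations of sections are sections. A section *serves* a step $\sigma$ if its homothety $T_\sigma$ at the leaf $\sigma$ satisfies $a_{T_\sigma}(\sigma)\ge\frac23\mu_r(\sigma)$.

(i) *Every set $B$ of at most $M$ steps is served by a section.* We may assume $B\neq\emptyset$. For each $\sigma\in B$ take a maximizing field on $\hat B$, and let $\eta$ be their sum. Then $\eta/M$ is normalized, and $a_\eta\ge\mu_r$ on $B$. Let $\psi$ be the sum of the corresponding functions. Extend $\psi$ to the numbers $\delta_A$ one at a time, each time copying the value at the logarithmically nearest number already treated. This preserves $\psi(\delta)-\psi(\delta')=O(\Lambda(\delta,\delta'))$.

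If $A$ meets $B$, choose an end $p_A$ of a step in $A\cap B$ and put

$$T_A(z)=\eta(p_A)+\psi(\delta_A)(z-p_A).$$

Otherwise give $A$ the homothety of its parent. If $A$ meets $B$ and has parent $A'$, then

$$T_A(z)-T_{A'}(z)=\big\{\eta(p_A)-\eta(p_{A'})-\psi(\delta_{A'})(p_A-p_{A'})\big\}+(\psi(\delta_A)-\psi(\delta_{A'}))(z-p_A).$$

By (2.2) this is $O(\delta_{A'})$ on $\hat A$, and likewise $T_P=O(1)$ on $X$. So $T$ is a section. At the ends of $\sigma\in B$ we have $T_\sigma-\eta=O(|\sigma|)$. Hence $T$ serves $\sigma$, by Lemma 2.1.

(ii) *Some section serves all steps.* Otherwise let $B$ be a minimal set of steps that no section serves. It has more than $M$ elements. Descend from $P$, always entering a child with at least half of the remaining elements of $B$. On the way we meet nodes $A_1\supset\dots\supset A_k$, $k=2^{n+2}$, each having two children that meet $B$.

Give the edge between $A$ and its parent $A'$ the length $\log(\delta_{A'}/\delta_A)$. Cut a longest edge between $A_1$ and $A_k$, and retain the $A_i$ on a side containing at least half of them. Repeat between the first and last retained nodes, until $n+2$ edges are cut. Let $A_*$ be a node retained to the end. The path from $A_*$ to any cut edge consists of edges no longer than that edge.

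The cuts divide the tree into $n+3$ components. Each contains some $A_i$ with one of its subtrees, and hence a leaf $\sigma_\nu\in B$, where $\nu$ numbers the component. For each $\nu$ choose a section serving $B\setminus\{\sigma_\nu\}$. Fix $z_0\in\hat A_k$. Radon's theorem, valid over any ordered field, applies to the $n+3$ vectors $(T_{A_k}(z_0),\lambda_{A_*})$ of dimension $n+1$. It gives convex combinations $T',T''$ of these sections, over disjoint index sets $I',I''$, for which these vectors agree.

Use $T''$ on the components numbered by $I'$, and $T'$ on the others. This assignment serves all of $B$. It remains to verify (2.5) at a cut edge with child $A$ and parent $A'$. Put $U=T'-T''$. Then $U_A(z_0)=O(\delta_A)$, and by the property of $A_*$ the slope of $U_A$ is $O(\Lambda(\delta_A,\delta_{A'}))$. By (2.2), $U_A=O(\delta_{A'})$ on $\hat A$. Thus the assignment is a section, a contradiction.

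(iii) Take a section serving all steps, and put $\xi(x)=T_{(x,x')}(x)$, where $x'$ is a nearest other point of $X$. Then $\xi=O(1)$. Let $Y\subset X$ have at least two points. Let $A$ be the smallest node containing all pairs from $Y$ and all $(x,x')$ with $x\in Y$. By (2.4) and (2.5), $\xi-T_A=O(\operatorname{diam}Y)$ on $Y$. Hence $[\xi]=O(1)$. If $Y$ consists of the ends of a step $\sigma$, we also get $\xi-T_\sigma=O(|\sigma|)$ on $Y$, and Lemma 2.1 completes the proof. □

We now define the objects that replace long chains. Let $L_r(q,\varepsilon)$ be the set of triples $(x,y,e)$, called *links*, with the following property. There are a set $X\subset N(0,r)$ of at most $q$ points, containing $x$ and $y$, and numbers $w_\sigma\ge0$ for the steps within $X$, such that

$$e=\sum w_\sigma\mu_r(\sigma),\qquad\|x-y\|^2\le\varepsilon e,\qquad\Big|a_\xi(x,y)-\sum w_\sigma a_\xi(\sigma)\Big|\le\varepsilon e[\xi] \tag{2.6}$$

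for every field $\xi$ on $X$. These sets increase with $q$ and $\varepsilon$. For fixed $q$ they form a definable family.

A *$(q,\varepsilon)$-path* is a sequence of links $(x_k,x_{k+1},e_k)\in L_r(q,\varepsilon)$, $0\le k<K$. Its *sum* is $(x_0,x_K,e)$ with $e=\sum e_k$. Below, $C$ denotes constants depending only on $n$.

**Lemma 2.3.** *Let a $(q,\varepsilon)$-path be given.*

(a) *If its length $\ell=\sum\|x_{k+1}-x_k\|$ satisfies $\ell^2\le\varepsilon'e$, its sum lies in $L_r((n+3)q+2,\ \varepsilon+4\varepsilon')$. One may always take $\varepsilon'=K\varepsilon$.*

(b) *If some point $p$ lies within $\sqrt{\varepsilon e_k}$ of both $x_k$ and $x_{k+1}$ for every $k$, its sum lies in $L_r((2n+6)q+3,\ C\varepsilon)$.*

*Proof.* (a) By Carathéodory's theorem for cones, there are $v_k\ge0$, at most $n+3$ of them nonzero, such that weighting by $v_k$ leaves the sum of the vectors

$$\big(x_k-x_{k+1},\ \ \|x_k\|^2-\|x_{k+1}\|^2,\ \ \|x_k-x_{k+1}\|,\ \ e_k\big)$$

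unchanged. Let $X$ consist of $x_0$, $x_K$ and the sets belonging to the selected links. By (2.1), the expression

$$a_\xi(x_0,x_K)-\sum_{k<K}v_ka_\xi(x_k,x_{k+1}) \tag{2.7}$$

vanishes for homotheties. The points occurring in it form a set of diameter at most $\ell$, so its modulus is at most $4\ell^2[\xi]$. Now insert (2.6) for the selected links. The last assertion is the Cauchy-Schwarz inequality.

(b) Replace $p$ by the vertex nearest to it, which at most doubles its distances to the vertices. Close the path by putting $x_{K+1}=x_0$ and $e_K=0$. Let

$$d_k=\|x_k-p\|,\qquad D_k=\max(d_k,d_{k+1}),\qquad c_k=d_k^2-d_{k+1}^2 .$$

Then $D_k^2\le4\varepsilon e_k$ for $k<K$, and $D_K^2\le4\varepsilon e$. For a field $\xi$ put $\psi_k=(\xi(z)-\xi(p),z-p)/D_k^2$, where $z$ is the end of edge $k$ farther from $p$; put $\psi_k=0$ if $D_k=0$. Approximating $\xi$ by a homothety on three points gives, with absolute constants,

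$$\begin{aligned}a_\xi(x_k,x_{k+1})&=2(\xi(p),x_k-x_{k+1})+\psi_kc_k+O(D_k^2[\xi]),\\ \psi_k-\psi_l&=O(\gamma_{kl}[\xi]),\qquad\gamma_{kl}=D_k/D_l+D_l/D_k\quad(D_k,D_l>0).\end{aligned} \tag{2.8}$$

The closed sequence $d_k^2$ crosses each level $s>0$ distinct from its values equally often downwards and upwards. Match the downward edges with the upward edges, using one matching between consecutive values. Let $m_{kl}$ be the measure of the set of levels at which the downward edge $k$ is matched with $l$. Then $\sum_lm_{kl}=c_k$ if $c_k>0$, and $\sum_km_{kl}=|c_l|$ if $c_l<0$. At such a level, $\gamma_{kl}\le(D_k+D_l)/\sqrt s$. Therefore

$$\sum m_{kl}\gamma_{kl}\le\sum_kD_k\int_0^{D_k^2}s^{-1/2}ds\le16\varepsilon e.$$

It follows that $(1,\dots,1)\in R^{K+1}$ is a nonnegative combination, of total cost at most $16\varepsilon e$, of the following vectors:

- for $c_k>0>c_l$, the vector with entries $1/c_k$ and $1/|c_l|$ in places $k,l$ and zeros elsewhere, to which we assign cost $\gamma_{kl}$;
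- for $c_k=0$, the $k$-th unit vector, to which we assign cost $0$.

Carathéodory's theorem gives a nonnegative combination $v$ of at most $n+3$ of these vectors, with the same total cost and with

$$\sum v_k(x_k-x_{k+1})=0,\qquad\sum v_ke_k=e,\qquad v_K=1 .$$

Let $X$ consist of $p,x_0,x_K$ and the sets of the at most $2n+6$ selected links. By (2.8), $\sum v_k\psi_kc_k=O(\varepsilon e[\xi])$. Also $\sum v_kD_k^2\le8\varepsilon e$. Hence (2.7) is $O(\varepsilon e[\xi])$. Since $\|x_0-x_K\|^2\le16\varepsilon e$, we conclude as in (a). □

A *sheet* is a bounded set which, in suitable orthonormal coordinates, is the graph of a $C^1$ mapping $\varphi$ on an open set $U\subset R^j$, $j\ge1$, with $\|\varphi'\|\le1/4$. In a family of sheets, $j$ and the coordinates are fixed. Write $\hat z=(z,\varphi(z))$, and let $\pi$ be the orthogonal projection onto $R^j$. Call a vector $v\ne0$ *flat* if $\|v-\pi v\|\le\|\pi v\|$. For $z\in U$ put

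$$\rho(z)=\inf\Big\{\frac e{\|x-y\|}\ :\ (x,y,e)\in L_r(q,\varepsilon),\ \ y-x\text{ flat},\ \ \|x-\hat z\|^2\le\varepsilon e\Big\}\in[0,\infty].$$

The next lemma says that motion along a sheet requires large weight. Cubes are parallel to the axes.

**Lemma 2.4.** *Let a definable family of sheets, an integer $q$ and $\kappa>0$ be given. For all sufficiently small $\varepsilon$, all $r\le\varepsilon$ and every sheet of the family, $U$ contains no cube of any side $h>0$ on which $\kappa\rho<h$.*

*Proof.* Suppose not. For small $t$ choose definably $r\le\varepsilon\le t$, a sheet, and such a cube $z_0+h[0,1]^j$. For each point $z=z_0+h\tau$ of the cube choose a link as in the definition of $\rho(z)$ with $\kappa e<hs$, where $s=\|x-y\|$. Choose it, together with its data $X,w$, definably in $(t,\tau)$. From $s^2\le te\le ths/\kappa$ we get $s\le th/\kappa$, and then $\|x-\hat z\|\le th/\kappa$. Thus $(x-\hat z)/h$ and $(y-\hat z)/h$ tend to zero uniformly in $\tau$.

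Apply cell decomposition with $t$ as last coordinate. It gives a closed cube $W$ such that, for $\tau$ near $W$ and small $t$, all data are $C^2$ and the coincidences among the points of $X$ and the order of their distances do not change.

Let $b$ be a shape function of $X$, or a coordinate of $(x-\hat z)/h$ or $(y-\hat z)/h$. After shrinking $W$, both $b$ and $\nabla_\tau b$ converge uniformly on $W$ as $t\to0$. Indeed, we can arrange that $b$ and each $\partial_{\tau_i}b/\sqrt{1+(\partial_{\tau_i}b)^2}$ are monotone in $t$ and have continuous limits, so that Dini's theorem applies. Since $b$ is bounded, the second limit cannot equal $\pm1$ on an open set, and we shrink $W$ to avoid these values. The limit of $\nabla_\tau b$ is the gradient of the limit of $b$.

Consequently the $\tau$-derivatives of $x$ and $y$ in a direction $\zeta$ both equal $h(\zeta,\varphi'(z)\zeta)+o(h)$. Write

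$$\frac{(dx+dy,\;x-y)}{hs}=\Theta_0\,dt+(\Theta_1,d\tau).$$

Then $\Theta_1$ is bounded. Let $v$ be the limit of $(y-x)/s$ at the centre $\tau_0$ of $W$, and put $\zeta=\pi v$. Since $v$ is a flat unit vector, its scalar product with $(\zeta,\varphi'(z)\zeta)$ is at least $\frac34\|\zeta\|^2\ge\frac38$. Shrinking $W$ about $\tau_0$, we obtain $(\Theta_1,\zeta)\le-1/2$ on $W$ for small $t$.

Along any arc $\tau(t)$ in $W$, let $B=\sum|\dot b|$, summed over the shape functions. By (2.3), $[\dot X]\le3B$. Lemma 2.1 and (2.6) give, for some $\beta\in J$,

$$-3tB/\kappa\ \le\ \Theta_0+(\Theta_1,\dot\tau)\ \le\ (\beta+3B)/\kappa. \tag{2.9}$$

Since $\dot\tau=J$, both $\Theta_0$ and $\partial_tb=\dot b-(\nabla_\tau b,\dot\tau)$ belong to $J$ along every arc in $W$. Apply this to arcs on which their moduli attain their maxima over $W$. We obtain an arc $\chi\to0$ with $\dot\chi>0$ such that $|\Theta_0|\le\dot\chi$ and $|\partial_tb|\le\dot\chi$ on all of $W$.

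Now take $\tau(t)=\tau_0+4\chi(t)\zeta$. Then $B=O(\dot\chi)$, so the left side of (2.9) is $o(\dot\chi)$. The middle term is at most $\dot\chi-2\dot\chi=-\dot\chi$, a contradiction. □

A $(q,\varepsilon)$-path is *attached* to a set $Y$ if there are points $p_k\in Y$ such that $\|x_k-p_k\|^2\le\varepsilon e_k$ and $\|x_{k+1}-p_{k+1}\|^2\le\varepsilon e_k$ for all $k<K$.

**Lemma 2.5.** *Let a definable family of bounded sets $Y\subset R^n$ and an integer $q$ be given. There is an integer $q'$ with the following property. For every $\varepsilon'>0$ there is $\varepsilon>0$ such that, for all $r\le\varepsilon$, every $(q,\varepsilon)$-path attached to a member of the family has its sum in $L_r(q',\varepsilon')$.*

*Proof.* The conclusion persists when $\varepsilon$ is decreased.

(i) *Unions.* If the assertion holds for two families $Y^1,Y^2$, it holds for $Y^1\cup Y^2$. First replace each maximal subpath whose points $p_k$ lie in $Y^2\setminus Y^1$ by its sum. Consecutive vertices with $p_k\in Y^1$ are now separated by at most three links, which we merge by Lemma 2.3(a). Merging adds the numbers $e_k$, so the resulting path between the first and last such vertices is attached to $Y^1$. Replace it by its sum. At most five links remain, and Lemma 2.3(a) merges them. The successive integers $q$ do not depend on the tolerances, which can be chosen backwards from $\varepsilon'$.

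(ii) *Reduction to sheets.* We use induction on an upper bound $j$ for the dimensions of the sets. For $j=0$ their cardinalities are bounded, and the assertion follows from (i) and Lemma 2.3(b).

Let $j\ge1$. Decompose the family into $C^1$ cells. Divide the $j$-dimensional cells so that on each part all tangent planes have slope at most $1/4$ over one of finitely many fixed planes. Decompose each part into cells again, in coordinates adapted to its plane. The resulting $j$-dimensional cells are sheets. By (i) and induction, it suffices to treat a family of $j$-dimensional sheets $Y$.

(iii) *A first grouping.* Put $d_k=\|x_k-p_k\|$ and $s_k=\|x_{k+1}-x_k\|$. Starting with $a=0$, let $b>a$ be the first index with $d_b\le\|x_b-p_a\|/100$, or $b=K$ if there is none. For $a\le k<b$ we have $\|x_k-p_a\|\le100d_k$, so both ends of link $k$ are within $101\sqrt{\varepsilon e_k}$ of $p_a$. Merge these links by Lemma 2.3(b), and continue from $b$.

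After renumbering, we have a $(q_1,\varepsilon_1)$-path attached to $Y$, with $q_1=(2n+6)q+3$ and $\varepsilon_1=C\varepsilon$, such that

$$d_{k+1}\le(s_k+d_k)/100\qquad(k<K-1). \tag{2.10}$$

(iv) *An exceptional set.* Form $\rho$ with $q_1,\varepsilon_1$ and $r$. Decompose $U$, definably in all parameters, so that on each open cell either $\rho=\infty$, or $\rho$ is $C^1$ with partial derivatives of constant sign. Let $V$ be the union of the open cells, and put

$$H(z)=\operatorname{dist}(z,R^j\setminus V),\qquad Z=\overline Y\setminus\pi^{-1}(V).$$

The sets $Z$, indexed by the sheet, $r$ and $\varepsilon$, form a definable family of compact sets of dimension less than $j$. Lifting a shortest segment from $z$ to $R^j\setminus V$ shows that $\operatorname{dist}(\hat z,Z)\le2H(z)$.

If $H(z)>0$, the open ball of radius $H(z)$ about $z$ lies in one cell. By monotonicity it contains a cube of side $H(z)/(2n)$, with vertex $z$, on which $\rho\le\rho(z)$. For any $\kappa>0$ and sufficiently small $\varepsilon$, Lemma 2.4 therefore gives

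$$H\le2n\kappa\rho\quad\text{on }U. \tag{2.11}$$

(v) *A second grouping.* Put $H_k=H(\pi p_k)$. Divide the path into blocks: a block starting at $a$ ends at the first $b>a$ with

$$d_a+s_a+\dots+s_{b-1}\ge H_a/8,$$

or at $K$ if there is none. Let $e$ and $\ell$ be the sums of $e_k$ and $s_k$ over the block.

For $a<k<b$, (2.10) gives $d_k\le d_a+s_a+\dots+s_{k-1}$, and hence $\|p_k-p_a\|<H_a/4$. Thus for $a\le k\le b-2$ we have $H_k\ge H_a/2$, and $p_{k+1}-p_k$ has slope at most $1/4$ over $R^j$.

If in addition $s_k>10d_k$, then $d_k+d_{k+1}\le s_k/9$ by (2.10), so $x_{k+1}-x_k$ is flat. Then (2.11) gives $H_as_k\le4n\kappa e_k$. The sum $\ell_1$ of these $s_k$ is at most $H_a$, so $\ell_1^2\le4n\kappa e$.

Let $\ell_0$ and $d$ be the sums of all $s_k$ and $d_k$ with $a\le k\le b-2$. Then $\ell_0\le\ell_1+10d$, and $d\le d_a+(\ell_0+d)/100$ by (2.10). Hence $\ell_0\le2\ell_1+12d_a$. Since $d_a^2$ and $s_{b-1}^2$ are at most $\varepsilon_1e$, we obtain

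$$(d_a+\ell)^2\le C(\kappa+\varepsilon_1)e .$$

By Lemma 2.3(a), the sum of each block lies in $L_r(q_2,\varepsilon_2)$, where $q_2=(n+3)q_1+2$ and $\varepsilon_2=C(\kappa+\varepsilon_1)$.

Every block except the last satisfies $H_a\le8(d_a+\ell)$, so both its ends are within $17(d_a+\ell)$ of $Z$. After enlarging $C$, the sums of these blocks form a $(q_2,\varepsilon_2)$-path attached to $Z$. Apply the induction hypothesis to the family $Z$, and add the last block by Lemma 2.3(a).

The resulting $q'$ depends only on $q$ and the family $Y$. Given $\varepsilon'$, the induction hypothesis prescribes a bound for $\varepsilon_2$, uniformly over the family $Z$. We choose first $\kappa$ and then $\varepsilon$ so that this bound and (2.11) hold. □

**Lemma 2.6.** *There is $r>0$ such that every finite chain in $N(0,r)$ satisfies*

$$\sum_{k<K}\|x^{k+1}-x^k\|^2\le\|x^K-x^0\|. \tag{2.12}$$

*Proof.* Take $q'$ from Lemma 2.5 for $Y=N(0,1)$ and $q=2$. We claim that for some $\varepsilon'>0$ and all $r\le\varepsilon'$, every link in $L_r(q',\varepsilon')$ satisfies $\varepsilon'e\le\|x-y\|$. Otherwise there are an arc $r\le t$ and an arc of links in $L_r(q',t)$ with $\|x-y\|<te$. Choose their data $X,w$ definably. With the field of Lemma 2.2, (2.6) gives

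$$e/2\le\sum w_\sigma a_\xi(\sigma)\le a_\xi(x,y)+te[\xi]=O(te).$$

This is impossible, since $e>0$.

Now take $\varepsilon\le\varepsilon'$ from Lemma 2.5. By Lemma 2.1 there is $r\le\varepsilon$ such that $|\sigma|^2\le\varepsilon\mu_r(\sigma)$ for all steps $\sigma=(x,y)$ in $N(0,r)$. Each of them gives a link $(x,y,\mu_r(\sigma))\in L_r(2,\varepsilon)$. After repetitions are deleted, a chain thus becomes a path attached to $Y$. Its sum $(x^0,x^K,e)$ lies in $L_r(q',\varepsilon')$, and the left side of (2.12) is at most $\varepsilon e\le\|x^K-x^0\|$. □

## 3. Convergence near a Singular Set of Fixed Points

Inequality (2.12) excludes cycles. Stability follows because an escaping chain could be closed into a cycle.

**Lemma 3.1.** *Suppose the definable set $\Gamma$ satisfies* (A) *at $u$, and let $\eta>0$. There is $r>0$ such that every finite chain in $N(u,r)$ satisfies* (2.12) *and*

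$$\|x^K-u\|\le(1+\eta)\|x^0-u\|.$$

*Proof.* Let $u=0$. Add to $\Gamma$ all pairs $(x,y)$ with $\|x\|>(1+\eta)\|y\|$. Along an arc of such pairs tending to zero, $x/\|x\|$ and $y/\|x\|$ are bounded. Hence

$$(\dot x+\dot y,x-y)=(\|x\|^2-\|y\|^2)\frac d{dt}\log\|x\|+\|x\|^2J .$$

Since $\|x-y\|\le2\|x\|$, the enlarged set satisfies (A). Apply Lemma 2.6 to it. A chain violating the asserted bound could be closed by the new step $(x^K,x^0)$, contrary to (2.12). □

We say that the steps are *short at* $u^0$ if for every $r>0$ there is $\delta>0$ such that all steps starting in $N(u^0,\delta)$ end in $N(u^0,r)$.

**Theorem 3.2.** *Let $\Gamma$ be a definable set of steps that are short at $u^0$, and suppose* (A) *holds at every point near $u^0$. For every $\eta>0$ there is $\delta>0$ such that every chain with $x^0\in N(u^0,\delta)$ satisfies*

$$\|x^k-u^0\|\le(1+\eta)\|x^0-u^0\|\quad\text{for all }k. \tag{3.1}$$

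*If the chain is infinite, it converges to a point $u$, and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|^2\le\|u-x^0\|. \tag{3.2}$$

*Proof.* Take $r$ from Lemma 3.1 at $u^0$, so small that (A) holds throughout $N(u^0,r)$. Choose $\delta$ with $(1+\eta)\delta<r$ such that steps starting in $N(u^0,(1+\eta)\delta)$ end in $N(u^0,r)$. Then (3.1) follows by induction. By (2.12), the step lengths tend to zero.

Let $u$ be an accumulation point, and take $r'$ from Lemma 3.1 at $u$ with $\eta=1$. Suppose $\|x^k-u\|<r'/4$ and all later steps are shorter than $r'/2$. Induction gives $\|x^l-u\|\le2\|x^k-u\|$ for all $l\ge k$. Hence $x^k\to u$, and (2.12) yields (3.2). □

**Theorem 3.3.** *Let $G$ be continuous and definable near a fixed point $u^0$. Suppose* (1.2)*, with $y=G(x)$, holds for every arc $x$ outside $E$ that tends to a fixed point near $u^0$. Then for every $\eta>0$ there is $\delta>0$ such that for all $x^0\in N(u^0,\delta)$ the sequence* (1.1) *converges to a fixed point $u$ and satisfies* (3.1) *and* (3.2).

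*Proof.* Let $\Gamma$ consist of the pairs $(x,G(x))$ with $x\notin E$ in a small ball about $u^0$. By continuity, the steps are short at $u^0$, condition (A) is vacuous at points of the ball outside $E$, and the limit in Theorem 3.2 is a fixed point. □

Theorem 3.2 contains the convergence statement of [17, Th. 2.2], even when $G$ is not definable. The hypotheses there give $\|G(x)-u(x)\|\le\alpha\|x-u(x)\|$ near $u^0$, where $\alpha<1$ and $u(x)$ is a nearest fixed point. While the iterates remain near $u^0$, the points $(x^k,\operatorname{dist}(x^k,E)^{1/2})\in R^{n+1}$ therefore form a chain for the semialgebraic steps

$$(x,p)\to(y,q),\qquad p>0,\quad0\le q\le\sqrt\alpha\,p,\quad\|x-y\|\le2p^2 .$$

These are short at $(u^0,0)$. On an arc of such steps whose ends have a common limit, $p,q\to0$, so $\dot p>0$ and $\dot q\ge0$. The numerator in (1.2) is at least $(1-\sqrt\alpha)p\dot p+p^2J$, and the denominator is comparable to $p^2$. Thus (A) holds everywhere.

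For linear $G(x)=Qx$, the rays $x=tv$ show that (A) requires $\|Qv\|<\|v\|$ whenever $Qv\ne v$. This means that $Q$ is paracontracting in the sense of Nelson and Neumann [18]. Conversely, such a $Q$ strictly contracts the orthogonal complement of $\operatorname{Ker}(I-Q)$ into itself. If $v$ is the component of $x$ in this complement, then $\dot v=v\,\frac d{dt}\log\|v\|+\|v\|J$, and (A) follows. Every matrix with convergent powers is paracontracting for a suitable scalar product. After a linear change of coordinates, Theorem 3.3 thus covers every convergent linear process.

## 4. Convergence of the Kaczmarz-Newton Method without Rank Conditions

Let $F=(f_1,\dots,f_m)$, with $m$ and $n$ arbitrary. Write $\partial f$ for Clarke's subdifferential, which is $\{\nabla f\}$ for a $C^1$ function. Fix $0<\omega_*\le1$ and consider

$$x^{k+1}=x^k-\omega_kf_{i_k}(x^k)\|v^k\|^{-2}v^k,\qquad v^k\in\partial f_{i_k}(x^k),\quad\omega_*\le\omega_k\le2-\omega_*, \tag{4.1}$$

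with $x^{k+1}=x^k$ if $f_{i_k}(x^k)=0$. Cyclic indices give the methods of [17, Ths. 3.2 and 4.1(a)].

We use the chain rule of Davis et al. [5, Th. 5.8]. If $f$ is locally Lipschitz and definable and $x(t)$ is absolutely continuous, then for almost every $t$ one has $\frac d{dt}f(x)=(v,\dot x)$ for all $v\in\partial f(x)$. The graph of $\partial f$ is definable, so along an arc this holds for all small $t$.

**Theorem 4.1.** *Let $F$ be Lipschitz and definable near $u^0$, with $F(u^0)=0$. There is $\delta>0$ such that, for every $x^0\in N(u^0,\delta)$ and all choices of $i_k,\omega_k,v^k$, the sequence* (4.1) *is well defined and converges. Its limit satisfies every equation $f_i=0$ that is used infinitely often.*

*Proof.* Let $f$ be a component of $F$, and $L$ a Lipschitz constant. Consider arcs $x\to u^0$ and $v\in\partial f(x)$ with $f(x)\ne0$. The function $\frac d{dt}\log|f(x)|$ has infinite integral and is at most $\|v\|\|\dot x\|/|f(x)|$. Since $\|\dot x\|\in J$, it follows that $\|v\|/|f(x)|\to\infty$. Hence (4.1) is well defined on a ball about $u^0$. Its nonzero steps from this ball form a definable set $\Gamma$ and are short at $u^0$.

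Take an arc in $\Gamma$ whose ends have a common limit, and choose $f,\omega,v$ definably along it. Put $s=\|x-y\|=\omega|f(x)|/\|v\|$. Then $|f(x)|\le Ls/\omega_*\to0$. The identity

$$(\dot x+\dot y,x-y)=2(\dot x,x-y)-s\dot s \tag{4.2}$$

and the chain rule show that the integrand in (1.2) equals

$$\Big(\frac2\omega-1\Big)\frac d{dt}\log|f(x)|+\frac d{dt}\log\frac{|f(x)|}s .$$

The first term has integral $+\infty$. The integral of the second is bounded below, because $|f(x)|/s$ is bounded above. Thus (A) holds and Theorem 3.2 applies. The last assertion follows from $|f_{i_k}(x^k)|\le L\|x^{k+1}-x^k\|/\omega_*$. □

## 5. Convergence of Simultaneous Methods

**Theorem 5.1.** *Let $F$ be $C^1$ and definable near $u^0$, with $F(u^0)=0$, and let $c,C>0$. Consider sequences whose steps have the form $y=x-F'(x)^*w+z$, where $w$ and $z$ are arbitrary subject to*

$$\|w\|\ge c\|F(x)\|,\quad\|z\|\le C\|w\|\|F(x)\|,\quad2(w,F(x))-\|F'(x)^*w\|^2\ge c\|w\|\|F(x)\|. \tag{5.1}$$

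*There is $\delta>0$ such that every such sequence starting in $N(u^0,\delta)$ converges to a zero of $F$.*

*Proof.* If $F(x)=0$, then $y=x$. Consider an arc $(x,w,z)$ satisfying (5.1), with $F=F(x)\ne0$ and $x$ tending to a zero of $F$. Put

$$g=F'(x)^*w,\qquad p=\|w\|\|F\|,\qquad s=\|x-y\|,\qquad\psi=\frac d{dt}\log\|F\| .$$

Then $\int_0\psi=+\infty$ and $\dot F=\psi F+\|F\|J$. Hence $(g,\dot x)=\psi\,(w,F)+pJ$. As $(w,F)\ge cp/2$, this forces $p=o(\|g\|)$. Together with $\|g\|^2\le2p$, it gives

$$g\to0,\qquad s/\|g\|\to1,\qquad c\|F\|^2\le p=o(s).$$

The ratio $b=s^2/p$ is therefore bounded, and $b\le2(w,F)/p-c+o(1)$. Since $\|w\|/\|F\|\ge c$, the logarithmic derivative of this quotient is negative or lies in $J$. Thus $s\dot s=\frac12\frac d{dt}(bp)\le p(b\psi+J)$. By (4.2),

$$(\dot x+\dot y,x-y)\ge p\,(c\psi/2+J),$$

which proves (1.2) for these arcs.

Taking $x\to u^0$ shows that the steps are short at $u^0$, and that $c\|F(x)\|^2\le\|x-y\|$ for all admissible $y$ when $x$ is near $u^0$. A common limit near $u^0$ of the ends of an arc of steps is consequently a zero of $F$. So (A) holds near $u^0$. Theorem 3.2 gives convergence, and the same inequality gives $F(x^k)\to0$. □

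With $z=0$, conditions (5.1) hold near $u^0$ for the remaining methods of [17, Th. 4.1]:

(a) the method of Hart and Motzkin [12], $w_i=\omega_if_i(x)\|\nabla f_i(x)\|^{-2}$, provided $\omega_i>0$, $\omega=\sum\omega_i<2$ and all $\nabla f_i(u^0)\ne0$;

(b) the method of Altman [2], $w=\omega\|F'(x)\|^{-2}F(x)$, provided $0<\omega<2$ and $F'(u^0)\ne0$.

In both cases $\|F'(x)^*w\|^2\le\omega\,(w,F(x))$. The theorem also allows $w=\omega B_kF(x^k)$ for sufficiently small fixed $\omega>0$, where the matrices $B_k$ are bounded and have uniformly positive definite symmetric parts. They may be nonsymmetric and may change arbitrarily from step to step.

## 6. Three Examples

*Positivity cannot replace divergence in Theorem 3.2.* Let $\chi\to0$ be any arc with $\dot\chi>0$. Identify $R^2$ with the complex plane, and put

$$\zeta=e^{2\pi i/3},\qquad\gamma(t)=t\,\frac{1-2i\chi(t)}{|1-2i\chi(t)|}.$$

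Let $\Gamma$ consist of the steps $(\zeta^k\gamma(t),\zeta^{k+1}\gamma(t))$, $k=0,1,2$. They are short at $0$. The integrand in (1.2) is $2\dot\chi/(\sqrt3(1+4\chi^2))$, which exceeds $\dot\chi$ for small $t$. Nevertheless there are cycles of period three arbitrarily close to $0$.

*Smoothness cannot replace definability in Theorem 4.1.* In $R^2$ let $f_1=x_2$ and $f_2=x_2-h(x_1)$. An unrelaxed step for $f_2$, followed by one for $f_1$, maps $(a,0)$ to $(a',0)$, where

$$a'=a-\frac{h(a)h'(a)}{1+h'(a)^2}. \tag{6.1}$$

The $C^\infty$ function $h(a)=e^{-1/a^2}\sin(1/a)$ has critical points with $h(a)\neq0$ arbitrarily close to $0$. Each gives a cycle containing no solution.

*Neither a power rate nor finite length can be added to the conclusions.* Take instead the definable function $h(a)=e^{-1/a^2}$. For small $a_0>0$, the iterates $a_k$ of (6.1) decrease to $0$. Since $a_k-a_{k+1}=O(a_k^p)$ for every $p$, they do so more slowly than any negative power of $k$. The step for $f_1$ has length $(a_k-a_{k+1})/h'(a_k)\ge1-a_{k+1}/a_k$. The sum of these numbers diverges because $a_k\to0$.
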